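# Sharp sample size thresholds for spurious stationary points in stochastic linear complementarity problems with Gaussian matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for the expected residual formulation of stochastic linear complementarity problems are known to approach stationary points of a nonconvex sample average. We determine how many scenarios make these points global solutions when the matrix is an arbitrary mean plus Gaussian noise that dominates both the mean and the identity in spectral norm. The sample size $N$ is fixed, and all statements hold with probability tending to one as the dimension $n$ grows.

Consider right-hand sides for which the scenarios have a common solution with a given support of density $\rho\in(0,1)$, and let $N_*=1+1/\rho$. If $N>N_*$, none of them has a spurious stationary point. For a fixed noise level and a bounded mean the picture is completed as follows. If $2\le N<N_*/2$, every strictly complementary, moderately scaled right-hand side has at least $cn$ spurious strict local minimizers. If $N\ge3$ and $N_*/2<N<N_*$, some right-hand sides have spurious stationary points and others have none.

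Problems without a common solution are also covered. If $\rho N\ge25$ and a global minimizer is nondegenerate with at least $\rho n$ large components, then every stationary value is within the factor $1+4/(\rho N)$ of the global minimum. In the favourable cases a nonmonotone Barzilai-Borwein method attains these guarantees from any initial point, at a linear rate independent of $n$.

**Key words.** Stochastic linear complementarity problems, sample average approximation, spurious local minimizers, phase transition, Barzilai-Borwein method

**AMS subject classifications.** 90C33, 90C15, 90C26, 60D05

## 1 Introduction

Given a random matrix $M(\omega)\in\mathbb R^{n\times n}$ and a random vector $q(\omega)\in\mathbb R^n$, the stochastic linear complementarity problem (SLCP) asks for one vector $x$ with

$$x\ge0,\quad M(\omega)x+q(\omega)\ge0,\quad x^T(M(\omega)x+q(\omega))=0$$

in every scenario $\omega$. Such a vector need not exist, so Chen, Fukushima [5] proposed to minimize the expected residual. For the min function and scenarios $(M^j,q^j)$, $j=1,\dots,N$, the sample average approximation is

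$$\hat f_N(x)=\frac1N\sum_{j=1}^N\|\min\{x,M^jx+q^j\}\|^2\to\min,\qquad x\ge0.\tag{1}$$

Smoothing methods for this problem were developed in Zhang, Chen [20] and Li et al. [12]. Krejić, Krklec Jerinkić, Rapajić [11] reduce their cost by starting with a very small sample and varying its size until a prescribed $N_{\max}$ is reached. The convergence theory yields Clarke stationary points. Theorem 4 of [11] yields a global solution, but under a condition on the generated sequence rather than on the data. Two questions therefore remain: when are the stationary points of (1) global solutions, and how small can the sample be?

For one scenario, the first question is usually answered through matrix classes, see Facchinei, Pang [9]. Such conditions do not carry over to samples. Take

$$M^1=\begin{pmatrix}1&3\\-3&1\end{pmatrix},\qquad M^2=(M^1)^T,\qquad q^1=q^2=(5,5)^T.$$

Both matrices are positive definite and $x=0$ solves both problems. Nevertheless $(2,2)^T$ is a strict local minimizer of (1) with value $5$. We call a stationary point *spurious* if it is not a global minimizer.

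We answer both questions for $M^j=\bar M+\sigma G^j$, where the $G^j$ are independent standard Gaussian matrices and $1+\|\bar M\|=o(\sigma\sqrt n)$. No monotonicity is assumed. This model idealizes the test problems of Chen et al. [6], which are also used in [11], [12]. The right-hand sides may depend on the matrices in any way.

Suppose first that there is a common solution with a prescribed support of density $\rho\in(0,1)$, and put $N_*=1+1/\rho$. For fixed $N\ge3$, fixed $\sigma$ and bounded $\|\bar M\|$, we prove the following with probability tending to one. A right-hand side is called balanced if its solution is strictly complementary and the positive components and slacks differ by at most a factor $n^{1/3}$.

| Sample size | Spurious stationary points |
|---|---|
| $N>N_*$ | for no such right-hand side |
| $N_*/2<N<N_*$ | for some balanced right-hand sides, but not for all |
| $N<N_*/2$ | at least $cn$ strict local minimizers for every balanced right-hand side |

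So for each $N\ge3$ the critical densities are exactly $1/(N-1)$ and $1/(2N-1)$. At the density $\rho=1/2$ of the tests in [11], four scenarios suffice in our model, however large $N_{\max}$ is.

We then drop the common solution and the prescribed support. If $\rho N\ge25$ and some global minimizer satisfies a density and nondegeneracy condition, all stationary points are optimal up to the factor $1+4/(\rho N)$. With other constants this also holds for symmetric sub-Gaussian noise. Both positive results imply global linear convergence of a Barzilai-Borwein (BB) method.

The number $N_*$ has a classical meaning. By the counts of Wendel [19] and Donoho, Tanner [8], above $N_*$ the solution is the only point satisfying the linear inequalities of the sample. Linear programming then finds it too, but this says nothing about stationary points or inconsistent data. Absence of spurious solutions for random data is known for other problems, such as phase retrieval in Sun et al. [16]. Our regularity inequality is of the type used by Candès et al. [4], and Soltanolkotabi [15] analyses gradient descent for a related piecewise linear Gaussian model. The probabilistic tools come from Gordon [10], Amelunxen et al. [1] and Thrampoulidis et al. [17]. We know of no earlier sample size threshold for the stationary points of (1).

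Section 2 contains the notation and the basic inequalities, and Section 3 states the algorithm. The positive results are proved in Section 4. Section 5 shows that the thresholds are sharp.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $t_\pm=\max\{\pm t,0\}$, and $e^i$ for the canonical basis vectors. A *row* is a pair $a=(i,j)$ with $i\le n$ and $j\le N$. When $a$ and $i$ appear in one formula, $i$ is the first entry of $a$. For an index set $I$ let $\bar I=I\times\{1,\dots,N\}$.

Let $m_a^T$ be the $i$-th row of $M^j$. The $Nn\times n$ matrix with these rows is $A$, and $A_E$ is its submatrix with rows in $E$. Put

$$w_a(x)=m_a^Tx+q^j_i,\qquad r_a(x)=\min\{x_i,w_a(x)\},\qquad F=N\hat f_N=\sum_ar_a^2,\qquad \Lambda=N+\|A\|^2.$$

Clearly $\|r(x)-r(z)\|^2\le\Lambda\|x-z\|^2$.

At a point $x$ choose in each row a branch, $x_i$ or $w_a$, that attains the minimum. Let $n_a\in\{e^i,m_a\}$ be its gradient. We call $g=2\sum_ar_a(x)n_a$ a *branch gradient*. The Clarke gradient $\partial F(x)$ lies in the convex hull of the branch gradients [7]. A point $x\ge0$ is *stationary* if some $V\in\partial F(x)$ satisfies $V^T(y-x)\ge0$ for all $y\ge0$.

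**Definition 1.** *Let $\theta\in(0,1]$ and $z\ge0$. The function $F$ is $\theta$-regular above the level $\tau$ with centre $z$ if*

$$g^T(x-z)\ge\theta\big(F(x)-\tau+\Lambda\|x-z\|^2\big)\tag{2}$$

*for every $x\ge0$ with $F(x)\ge\tau$ and every branch gradient $g$ at $x$.*

Inequality (2) passes to convex combinations. Hence every stationary point has $F(x)\le\tau$. If $\tau=0$, no point other than $z$ is stationary.

The first lemma shows that on the orthant $F$ has a quadratic upper model, so no smoothing will be needed.

**Lemma 1.** *If $x,y\ge0$ and $g$ is a branch gradient at $x$, then*

$$F(y)\le F(x)+g^T(y-x)+\Lambda\|y-x\|^2.$$

*Proof.* If the branch $w_a$ is chosen, use $r_a(y)^2\le w_a(y)^2$, which holds because $y_i\ge0$. If $x_i$ is chosen, then $w_a(x)\ge0$ and

$$r_a(y)^2\le y_i^2+(w_a(y))_-^2\le y_i^2+(m_a^T(y-x))^2.$$

Expand the squares around $x$ and sum over the rows. □

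For $x,z\ge0$ and a choice of branches at $x$ we use the notation

$$h=x-z,\quad v=Ah,\quad u_a=|h_i|+|v_a|,\quad d_a=n_a^Th,\quad r_a=r_a(x),\quad r_a^*=r_a(z).$$

Thus $g^Th=2\sum_ar_ad_a$.

**Lemma 2.** *a) In every row,*

$$r_ad_a\ge(w_a(x))_-^2-|r_a^*|(|r_a^*|+u_a)-|h_i||v_a|.$$

*b) Let $\Delta_a=r_a-d_a-r_a^*$. Then $\Delta_a=0$ if the branch chosen at $x$ attains the minimum at $z$, and $\Delta_a=|w_a(z)-z_i|\le u_a$ otherwise. Moreover $F(z)-F(x)+g^Th=\sum_aD_a$, where*

$$D_a=(r_a-r_a^*)^2-2r_a\Delta_a=d_a^2-\Delta_a^2-2r_a^*\Delta_a.$$

*Proof.* a) If $r_a<0$, the chosen branch is $w_a$, and

$$r_ad_a=w_a(x)(w_a(x)-w_a(z))\ge(w_a(x))_-^2-(w_a(x))_-(w_a(z))_-.$$

Here $(w_a(z))_-\le|r_a^*|$ and $(w_a(x))_-\le|r_a^*|+u_a$, which gives the claim. If $r_a\ge0$ and $d_a\ge0$, the claim is trivial.

Let $r_a\ge0$ and $d_a<0$, and let $d_a'$ be the increment of the other branch from $z$ to $x$. Neither branch increases by more than $|d_a'|$, so $r_a\le|r_a^*|+|d_a'|$. The claim follows since $|d_ad_a'|=|h_i||v_a|$.

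b) The number $r_a-d_a$ is the value at $z$ of the branch chosen at $x$, which gives the two expressions for $\Delta_a$. From $x$ to $z$ the difference of the branches changes by at most $u_a$, so $\Delta_a\le u_a$. Both formulas for $D_a$ expand to $(r_a^*)^2-r_a^2+2r_ad_a$. □

We need three known facts about a $p\times p'$ matrix $G$ with independent standard Gaussian entries. First [18],

$$P\big(\|G\|>\sqrt p+\sqrt{p'}+t\big)\le e^{-t^2/2}.\tag{3}$$

A *coordinate cone* is a product of copies of $\mathbb R$, $\mathbb R_+$ and $-\mathbb R_+$. Its statistical dimension $d(K)$ is the number of lines plus half the number of half-lines. Let $\Pi_K$ be the projection onto $K$ and $K^*$ the dual cone. For coordinate cones $K\subset\mathbb R^{p'}$ and $K'\subset\mathbb R^p$,

$$P\Big(\min_{u\in K,\ \|u\|=1}\|\Pi_{K'}Gu\|<\sqrt{d(K')}-\sqrt{d(K)}-1-t\Big)\le e^{-t^2/2}.\tag{4}$$

This is Gordon's inequality [10] with Gaussian concentration, since the squared Gaussian width of a convex cone lies between $d-1$ and $d$, see [1].

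Finally, let $U\subset\mathbb R^{p'}$ be compact, let $b\in\mathbb R^p$, and let $\zeta,\zeta'$ be independent standard Gaussian vectors. Put

$$\Phi(U)=\min_{u\in U}\|Gu+b\|,\qquad \phi(U)=\min_{u\in U}\Big(\big\|\,\|u\|\zeta'+b\,\big\|-\zeta^Tu\Big)_+.$$

The Gaussian min-max theorem [17] states that

$$P(\Phi<t)\le2P(\phi\le t),\qquad\text{and, for convex }U,\qquad P(\Phi>t)\le2P(\phi\ge t).\tag{5}$$

## 3 The algorithm

The results on stationary points apply to any method for (1). To obtain a rate, we use a spectral projected gradient method [3] with the BB step [2] and an averaged nonmonotone reference value as in Zhang, Hager [21]. The Frobenius norm is denoted by $\|\cdot\|_F$.

**ALGORITHM 1.**

**S0** Input: a sample of size $N$, $x^0\ge0$ and $\chi\ge1$. Set $\alpha_{\min}=\frac14(N+\|A\|_F^2/n)^{-1}$, $W_0=F(x^0)$ and $k=0$.

**S1** Compute a branch gradient $g^k$ at $x^k$.

**S2** Let $\alpha$ be the projection of
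$$\frac{\|x^k-x^{k-1}\|^2}{(x^k-x^{k-1})^T(g^k-g^{k-1})}$$
onto $[\alpha_{\min},\chi\alpha_{\min}]$. If the quotient is undefined, take $\alpha=\alpha_{\min}$.

**S3** Set $y=(x^k-\alpha g^k)_+$ and $dm_k=-(g^k)^T(y-x^k)-\|y-x^k\|^2/(2\alpha)$. If $F(y)>W_k-dm_k$, halve $\alpha$ and repeat S3.

**S4** Set $x^{k+1}=y$ and $W_{k+1}=(W_k+F(y))/2$. Increase $k$ by one and go to S1.

The point $y$ maximizes the expression for $dm_k$ over the orthant, so $dm_k\ge0$. By induction, $F(x^{k+1})\le W_{k+1}\le W_k$. Lemma 1 shows that S3 accepts every $\alpha\le1/(2\Lambda)$. Since $\alpha_{\min}\ge1/(4\Lambda)$, the algorithm is well defined and all accepted steps satisfy $\alpha\ge1/(4\Lambda)$.

## 4 Convergence analysis

We establish regularity first for solvable problems and then for general right-hand sides. The rate of Algorithm 1 follows at the end of the section.

From now on $N$ and $\rho$ are fixed, and *with high probability* (w.h.p.) means with probability tending to one as $n\to\infty$. The letters $c,C$ denote positive constants independent of $n$ and of the right-hand side. They may change from line to line.

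**A1.** *$M^j=\bar M+\sigma G^j$, where $\bar M$ is deterministic and the entries of $G^1,\dots,G^N$ are independent standard Gaussian variables. Both $\bar M$ and $\sigma>0$ may depend on $n$, and $L:=\sigma\sqrt n$ satisfies $(1+\|\bar M\|)/L\to0$.*

Let $G$ be the matrix obtained by stacking the $G^j$. By (3), w.h.p. $\|A\|\le CL$ and $\Lambda\le CL^2$. We work on this event.

Part b) of the next lemma is a sign-constrained version of Kashin's representation, see Lyubarskii, Vershynin [13].

**Lemma 3.** *Let $H$ be a $p\times p'$ matrix, $p,p'=O(n)$, that differs from a standard Gaussian matrix by $o(\sqrt n)$ in norm. Let $K\subset\mathbb R^{p'}$ and $K'\subset\mathbb R^p$ be coordinate cones with $d(K')\ge d(K)+\varepsilon n$ for a fixed $\varepsilon>0$. There are $c,C,\delta_0>0$ such that w.h.p. the following hold for every $E\subset\{1,\dots,p\}$ with $|E|\le\delta_0n$.*

*a) If $u$ violates at most $\delta_0n$ of the sign constraints of $K$, then*

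$$\|[\Pi_{K'}Hu]_{E^c}\|\ge c\sqrt n\,\|u\|,\qquad\|[\Pi_{K'}Hu]_{E^c}\|_1\ge cn\|u\|.$$

*b) For every $b$ there is $y\in K'$ with $y_E=0$ and $H^Ty-b\in K^*$ such that*

$$\|y\|_\infty\le C\|b\|/n,\qquad\|H^Ty-b\|_\infty\le C\|b\|/\sqrt n.$$

*Proof.* We use an elementary fact. If $y'$ is obtained from $y$ by deleting the $\lfloor\delta_0n\rfloor$ entries of largest modulus, then

$$\|y'\|\le\|y\|_1/\sqrt{\delta_0n}.\tag{6}$$

a) Choose $c$ with $\sqrt{d(K')}-\sqrt{d(K)}\ge4c\sqrt n$. For small $\delta_0$, deleting up to $2\delta_0n$ rows and up to $\delta_0n$ sign constraints reduces this difference by at most $c\sqrt n$. Also for small $\delta_0$, there are at most $e^{c^2n/4}$ such deletions. Apply (4) with $t=c\sqrt n$ to each of them.

Projections are nonexpansive, so the perturbation of the Gaussian matrix costs only $o(\sqrt n)\|u\|$. This proves the first bound, even for $|E|\le2\delta_0n$. The second follows from it by (6), after decreasing $c$.

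b) Let

$$Y=\{y\in K':y_E=0,\ \|y\|_\infty\le\beta\},\qquad Z=\{z\in K^*:\|z\|_\infty\le\beta'\}.$$

The support function of the compact convex set $H^TY-Z$ at $u$ equals

$$\beta\|[\Pi_{K'}Hu]_{E^c}\|_1+\beta'\|u-\Pi_Ku\|_1.$$

Write $u=u'+u''$, where $u''$ contains the entries of wrong sign except for the $\lfloor\delta_0n\rfloor$ largest in modulus. Part a) applies to $u'$, and $\|Hu''\|_1\le Cn\|u''\|$ by (3). By (6), the support function is therefore at least

$$\beta\big(cn\|u\|-Cn\|u''\|\big)+\beta'\sqrt{\delta_0n}\,\|u''\|.$$

For $\beta=\|b\|/(cn)$ and $\beta'=C\beta\sqrt{n/\delta_0}$ this is at least $b^Tu$ for all $u$. Hence $b\in H^TY-Z$. □

Fix deterministic index sets $S$ with $|S|/n\to\rho\in(0,1)$, and let $T$ be the complement of $S$. Put

$$\mathcal K=\{h:h_T\ge0\},\qquad d(\mathcal K)=(n+|S|)/2,\qquad N_*=1+1/\rho.$$

We call $q=(q^1,\dots,q^N)$ *$S$-solvable* if $F(\hat x)=0$ for some $\hat x\ge0$ with support $S$. The slack $s=w(\hat x)$ is then nonnegative and vanishes on $\bar S$.

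**Theorem 1.** *Suppose that A1 holds and $N\ge2$. There are $\theta,\delta>0$, depending only on $N$ and $\rho$, such that w.h.p. $F$ is $\theta$-regular above the level $0$ with centre $\hat x$*

*a) for every $S$-solvable $q$, if $N>N_*$;*

*b) for every $S$-solvable $q$ with $\|s\|\le\delta\sqrt n\,\min_{i\in S}\hat x_i$, if $N>N_*/2$.*

*In both cases $\hat x$ is the only stationary point of (1).*

*Proof.* Take $z=\hat x$. Then $h\in\mathcal K$, $r^*=0$ and $w(x)=s+v$. Since $F(x)\le\Lambda\|h\|^2\le CL^2\|h\|^2$, it suffices to show that $g^Th\ge cL^2\|h\|^2$.

Let $E=\{a\in\bar S:w_a(x)\ge x_i\}$. On $\bar S\setminus E$ we have $r_ad_a=v_a^2$. Also $\sum_a|h_i||v_a|\le CL\|h\|^2$. So Lemma 2 a) gives

$$\tfrac12g^Th\ge\max\big\{\|(s+v)_-\|^2,\ \|v_{\bar S\setminus E}\|^2\big\}-CL\|h\|^2.\tag{7}$$

As $L\to\infty$, it remains to bound one of the two norms in (7) from below by $cL\|h\|$.

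a) The condition $N>N_*$ means $N\rho/2>(1+\rho)/2$. Apply Lemma 3 a) to $A_{\bar S}/\sigma$ with $K=\mathcal K$ and with $K'$ the nonpositive orthant. It gives

$$\|(s+v)_-\|\ge\|(v_{\bar S})_-\|\ge cL\|h\|.$$

b) Since $N>1+\rho$, the same argument applied to all rows gives $\|v_-\|\ge c_1L\|h\|$ for a constant $c_1>0$. If $c_1L\|h\|\ge2\|s\|$, then $\|(s+v)_-\|\ge c_1L\|h\|/2$ and we are done.

Otherwise $\|u\|\le C\|s\|$. Each row of $E$ satisfies $u_a\ge v_a-h_i\ge\hat x_i$, so $|E|\le C\delta^2n$. The condition $N>N_*/2$ means $N\rho>(1+\rho)/2$. Hence Lemma 3 a) applies to $A_{\bar S}/\sigma$ with $K=\mathcal K$ and with $K'$ the whole space. For small $\delta$ it gives $\|v_{\bar S\setminus E}\|\ge cL\|h\|$. □

We now turn to arbitrary right-hand sides. Here the size of a component is measured against the typical residual of one row.

**Definition 2.** *Let $z\ge0$, $\delta\in(0,1)$ and $\eta=(\hat f_N(z)/n)^{1/2}$. The point $z$ is $(\rho,\delta)$-nondegenerate if*

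*i) at least $\rho n$ components of $z$ exceed $\eta/\delta$;*

*ii) at most $\delta n$ rows satisfy both $z_i>\delta\eta$ and $|w_a(z)-z_i|\le\eta/\delta$.*

Every exact solution with at least $\rho n$ positive components has this property.

**Theorem 2.** *Suppose that A1 holds and $\rho N\ge25$. There are $\theta,\delta>0$, depending only on $N$ and $\rho$, such that w.h.p. the following holds. For every $q$ and every $(\rho,\delta)$-nondegenerate $z$, the function $F$ is $\theta$-regular above the level $(1+4/(\rho N))F(z)$ with centre $z$. In particular, if some global minimizer of (1) is $(\rho,\delta)$-nondegenerate, then every stationary point $x$ satisfies*

$$\hat f_N(x)\le\Big(1+\frac4{\rho N}\Big)\min_{y\ge0}\hat f_N(y).$$

*Proof.* Put $\nu=\rho N$. For small $\delta_0$, w.h.p. the following hold for all $h$, all index sets $I$ of size $\lceil\rho n\rceil$ and all row sets $E$ with $|E|\le\delta_0n$:

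$$\|(v_{\bar I\setminus E})_-\|\ge L\|h\|,\qquad\|v_{\bar I\setminus E}\|\ge(\sqrt\nu-2.2)L\|h\|,\qquad\|u_E\|\le1.01L\|h\|.\tag{8}$$

For the first two bounds use (4) with $K=\mathbb R^n$ and $t=1.19\sqrt n$, noting that $\sqrt{\nu/2}-2.2>1$. The union bound over $I$ and $E$ succeeds because $1.19^2/2>\log2$. For the third use (3) with $t=0.005\sqrt n$ and a union bound over $E$. The contributions of $\bar M$, and of the terms $|h_i|$ in $u$, are $o(L)\|h\|$.

Now fix $q$ and $z$, and let $R=\sqrt{F(z)}=\eta\sqrt{Nn}$. The constants below do not depend on $\delta$. Choose $I$ among the indices with $z_i>\eta/\delta$, and let

$$E_0=\{a\in\bar I:w_a(z)\ge z_i\}.$$

On $E_0$ we have $r_a^*>\eta/\delta$, so $|E_0|\le\delta^2Nn$. On $\bar I\setminus E_0$ we have $w_a(z)=r_a^*$. For small $\delta$, (8) therefore gives $\|w(x)_-\|\ge L\|h\|-R$.

*Case 1: $L\|h\|\ge C_1R$, where $C_1$ is a large constant.* Lemma 2 a) gives, for large $n$,

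$$\tfrac12g^Th\ge(L\|h\|-R)^2-R^2-CRL\|h\|-CL\|h\|^2\ge\tfrac12L^2\|h\|^2.$$

Also $F(x)\le2R^2+2\Lambda\|h\|^2\le CL^2\|h\|^2$. Hence (2) holds.

*Case 2: $L\|h\|<C_1R$.* Then $\|u\|\le CR$ and $\|h\|=o(R)$. Let $E$ consist of $E_0$ and of all rows with $z_i>\delta\eta$ and $\Delta_a>0$. By Lemma 2 b), a row of the latter kind either is counted in Definition 2 ii) or has $u_a>\eta/\delta$. So $|E|\le\delta n+C\delta^2n\le\delta_0n$ for small $\delta$.

We estimate $\sum_aD_a$ over three groups of rows.

- Rows outside $E$ with $z_i>\delta\eta$ have $D_a=d_a^2$. They include $\bar I\setminus E$, where $d_a=v_a$.
- Rows in $E$ contribute at least $-\|u_E\|^2-2R\|u_E\|$.
- Rows with $z_i\le\delta\eta$ have $D_a\ge-2r_a\Delta_a\ge-2x_iu_a$ and $x_i\le\delta\eta+|h_i|$. They contribute at least $-C(\delta+o(1))R^2$.

Put $Y=L\|h\|$. For $\nu\ge25$ we have $(\sqrt\nu-2.2)^2-1.01^2\ge0.27\nu$. Moreover $2.02RY\le0.26\nu Y^2+3.93R^2/\nu$. So (8) yields, for small $\delta$ and large $n$,

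$$\sum_aD_a\ge0.01\nu Y^2-\frac4\nu R^2.$$

By Lemma 2 b) this reads

$$g^Th\ge F(x)-(1+4/\nu)F(z)+0.01\nu L^2\|h\|^2,$$

which implies (2). □

**Remark 1.** Theorem 2 covers all small perturbations of strictly complementary problems. Suppose $\hat x$ solves the sample with right-hand side $q^\circ$. Let it have at least $(\rho+\varepsilon)n$ positive components, with $\varepsilon>0$ fixed, and let $\hat x_i+s_a\ge\beta>0$ in every row. Let $\|q-q^\circ\|\le\delta'\beta\sqrt n$ for a small constant $\delta'$.

Case 1 uses only condition i). Applied with centre $\hat x$, it shows that a global minimizer $z$ satisfies $L\|z-\hat x\|\le C\delta'\beta\sqrt n$. Hence $|w_a(z)-z_i|>\beta/2$ in all but $C\delta'^2n$ rows, and $z_i>\beta/2$ for all but $o(n)$ indices in the support of $\hat x$. Since $\eta\le\delta'\beta$, the point $z$ is nondegenerate.

**Remark 2.** Suppose the noise entries are independent and symmetric, with unit variance and uniformly bounded sub-Gaussian norms. Then Theorem 2 holds with $25$ and $4$ replaced by constants depending only on that bound. Only (8) needs a new proof, for which we use a small-ball argument in the spirit of Mendelson [14].

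By the Paley-Zygmund inequality, $P([Gh]_a<-1/2)\ge2c$ for unit $h$. Apply the Vapnik-Chervonenkis bound for half-spaces [18], the bounded differences inequality and a union bound over $I$. For large $\nu$ they show that w.h.p. at least $c\nu n$ rows of every $\bar I$ satisfy $[Gh]_a<-1/2$, for all unit $h$. The sub-Gaussian norm bound [18] gives $\|G\|=O(\sqrt n)$, and $\|G_E\|\le C\sqrt n$ whenever $|E|\le\delta_0n$. So (8) holds with the factors $c\sqrt\nu$, $c\sqrt\nu$ and $C$, where $c$ and $C$ do not depend on $N$ or $\rho$.

It remains to convert regularity into a rate.

**Theorem 3.** *If $F$ is $\theta$-regular above the level $\tau$ with centre $z$, then for every $x^0\ge0$ Algorithm 1 satisfies*

$$F(x^k)-\tau\le(1-\theta^2/4)^{\lfloor k/2\rfloor}\,(F(x^0)-\tau).$$

*If $\tau=0$, then also $\|x^k-z\|^2\le4F(x^k)/(\theta^2\Lambda)$.*

*Proof.* Let $h=x^k-z$, and suppose that $F(x^k)\ge\tau$. Compare $y$ with the feasible point $x^k-\theta h/2$. By (2) and $\alpha\ge1/(4\Lambda)$,

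$$dm_k\ge\frac\theta2(g^k)^Th-\frac{\theta^2\Lambda}2\|h\|^2\ge\frac{\theta^2}2(F(x^k)-\tau).$$

The resulting bound is trivial if $F(x^k)<\tau$.

Put $b_k=W_k-\tau$. For $k\ge1$ we have $F(x^k)-\tau=2b_k-b_{k-1}$ and $b_k\le b_{k-1}$. Therefore

$$b_{k+1}\le b_k-\frac{dm_k}2\le\Big(1-\frac{\theta^2}2\Big)b_k+\frac{\theta^2}4b_{k-1}\le\Big(1-\frac{\theta^2}4\Big)b_{k-1}.$$

Since $F(x^k)\le W_k$, the first claim follows. The second follows from

$$\theta\Lambda\|h\|^2\le(g^k)^Th\le2\sqrt{F(x^k)\Lambda}\,\|h\|.\qquad\square$$

Under A1, w.h.p. $\|A\|_F^2/n\ge cL^2$, so for fixed $\chi$ step S3 makes a bounded number of trials. In the settings of Theorems 1 and 2, reaching $F(x^k)\le\tau+\varepsilon F(x^0)$ thus takes $O(n^2\log(1/\varepsilon))$ arithmetic operations. If the whole SLCP has a solution with support $S$, it is found from $\lfloor N_*\rfloor+1$ scenarios, and the sample never has to be enlarged.

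## 5 Sharpness of the thresholds

In this section constants may also depend on the quantities in the following assumption.

**A2.** *The noise level $\sigma>0$ is fixed and $\|\bar M\|$ is bounded.*

An $S$-solvable $q$ is *balanced* if the numbers $\hat x_i$, $i\in S$, and $s_a$, $a\in\bar T$, are positive and the largest of them is at most $n^{1/3}$ times the smallest. The class in Theorem 1 b) contains balanced right-hand sides: take $\hat x_i=1$ on $S$ and a small constant slack on $\bar T$.

**Theorem 4.** *Suppose that A1 and A2 hold and $3\le N<N_*$. Then w.h.p. there is a balanced $q$ for which (1) has a strict local minimizer with value at least $cn$.*

*Proof.* We choose the displacement $h=x-\hat x$ first and then fit $x$, $\hat x$ and $s$ to it.

Since $N<N_*$, Lemma 3 b) applies to $H=A_{\bar S}^T/\sigma$ with $K$ the nonnegative orthant and $K'=\mathcal K$. Use it with $b=(\mathbf 1-A_{\bar S}\mathbf 1/\sqrt n)/\sigma$, and add $\mathbf 1/\sqrt n$ to the resulting vector. We obtain $h$, depending only on $A_{\bar S}$, such that

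$$h_i\ge1/\sqrt n\quad(i\in T),\qquad\|h\|_\infty\le C/\sqrt n,\qquad v_a=m_a^Th\ge1\quad(a\in\bar S).$$

The rows in $\bar T$ are independent of $h$. So w.h.p. $|v_a|\le C\sqrt{\log n}$ on $\bar T$, and the set $B_0=\{a\in\bar T:[Gh]_a<0\}$ has $(N(1-\rho)/2+o(1))n$ elements.

Given $A_{\bar S}$ and $B_0$, the rows of $G_{B_0}$ are independent Gaussian vectors conditioned to a half-space. Multiplying them by independent random signs produces a standard Gaussian matrix. When $K'$ is the whole space, such signs do not affect the conclusions of Lemma 3. We may thus apply that lemma with

$$H=-A_{B_0}/\sigma,\qquad K=\{u:u_S\ge0\},\qquad K'=\mathbb R^{B_0}.$$

Its dimension condition is $N(1-\rho)/2>1-\rho/2$. This holds because $(N-1)\rho<1\le N-2$.

Let $B=\{a\in B_0:v_a\le-\varepsilon\}$. A row of $B_0\setminus B$ has $|[Gh]_a|\le2\varepsilon/\sigma$ or $|[\bar Mh]_i|>\varepsilon$. Since $c\le\|h\|\le C$, w.h.p. $|B_0\setminus B|\le\delta_0n$ for a small fixed $\varepsilon$.

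Let $N_i$ be the number of $j$ with $(i,j)\notin B$, and let $\gamma>0$ be a small constant. Use Lemma 3 b) with $E=B_0\setminus B$, with $b_i=N_ih_i/\sigma$ on $T$, and with $b_i=N\gamma/\sigma$ on $S$. For large $n$ we get $y\in\mathbb R^B$ such that

$$\|y\|_\infty\le\frac{C\gamma}{\sqrt n},\qquad-[A_B^Ty]_i=N_ih_i\quad(i\in T),\qquad N\gamma\le-[A_B^Ty]_i\le C\gamma\quad(i\in S).$$

Here $C$ does not depend on $\gamma$, and we choose $\gamma$ with $C\gamma<1$. Define

$$x_T=h_T,\qquad x_S=-[A_B^Ty]_S/N,\qquad\hat x=x-h.$$

Let $s_a=0$ on $\bar S$, $s_a=y_a-v_a$ on $B$, and $s_a=|v_a|+1$ on $\bar T\setminus B$. Finally put $q=s-A\hat x$.

The entries of $\hat x_S$ and $s_{\bar T}$ lie between $c$ and $C\sqrt{\log n}$, so $q$ is balanced. We have $w_a(x)=y_a<x_i$ on $B$, and $w_a(x)\ge1>x_i$ in all other rows. Near $x$, the function $F$ is therefore the convex quadratic

$$\sum_iN_ix_i^2+\sum_{a\in B}w_a(x)^2.$$

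Its gradient vanishes at $x$ by construction. A null vector $u$ of its Hessian has $u_S=0$ and $A_Bu=0$, so $u=0$ by Lemma 3 a). Hence $x$ is a strict local minimizer, and $\hat f_N(x)\ge\gamma^2|S|$. □

Below $N_*/2$, a single row outside the support can hold a point away from the solution. To describe such points let

$$Q(h)=\|A_{\bar S}h\|^2+N\|h_T\|^2.$$

For $N\ge2$, Lemma 3 a) shows that w.h.p. the columns of $A_{\bar S}$ indexed by $S$ have smallest singular value at least $c\sqrt n$. Hence

$$\|h\|^2\le CQ(h)\quad\text{for all }h.\tag{9}$$

For $m\in\mathbb R^n$ let $p(m)$ minimize $Q(h)+2m^Th$ over $\mathcal K$, and let

$$\psi(m)=\max\{-m^Th:h\in\mathcal K,\ Q(h)\le1\}.$$

Minimizing along rays gives $Q(p(m))=-m^Tp(m)=\psi(m)^2$.

**Lemma 4.** *Suppose that A1 and A2 hold and $2\le N<N_*/2$. Let $\xi$ be a standard Gaussian vector independent of $A_{\bar S}$. There is $\varepsilon>0$ such that w.h.p. $\psi(\sigma\xi)\ge c\sqrt n$ and $p_l(\sigma\xi)>1$ for at least $\varepsilon n$ indices $l\in T$.*

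*Proof.* Put $t=(1-\rho)/2$ and $\psi_0=(Nt/(N-1)-N\rho)^{1/2}$. The expression under the root is positive because $N<N_*/2$. By the Cauchy-Schwarz inequality,

$$(\lambda\sqrt\rho+y\sqrt t)^2\le N\rho(\lambda^2+y^2)+\psi_0^2y^2,\tag{10}$$

with equality if $(N-1)\lambda\sqrt\rho=y\sqrt t$.

We apply (5) to $G_{\bar S}$ with the row $\xi^T$ appended, and to $b=(0,\dots,0,\psi_0\sqrt n)^T$. For sets $U$ of bounded radius, w.h.p.

$$\frac{\phi(U)}{\sqrt n}=\min_{h\in U}\Big(\sqrt{N\rho\|h\|^2+\psi_0^2}-\frac{\zeta^Th}{\sqrt n}\Big)_++o(1).$$

Also $\|\zeta_S\|^2=(\rho+o(1))n$ and $\|(\zeta_T)_+\|^2=(t+o(1))n$. Write $\bar\zeta=(\zeta_T)_+/\|(\zeta_T)_+\|$.

*Step 1: a lower bound for $\psi$.* Let $U_0=\{h\in\mathcal K:\|h_T\|\le1,\ \|h\|\le C_0\}$ with a large constant $C_0$. Take $h_T=\bar\zeta$ and $h_S=\lambda\zeta_S/\|\zeta_S\|$, where $\lambda$ gives equality in (10) for $y=1$. This shows that $\phi(U_0)=o(\sqrt n)$.

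As $U_0$ is convex, (5) yields w.h.p. some $h\in U_0$ with

$$\|A_{\bar S}h\|=o(\sqrt n),\qquad-\xi^Th=(\psi_0+o(1))\sqrt n.$$

Since $N<N_*/2$, Lemma 3 b) applies to $A_{\bar S}^T/\sigma$ with $K$ the whole space and $K'=\mathcal K$. It gives $h'\in\mathcal K$ with $A_{\bar S}(h+h')=0$ and $\|h'\|=o(1)$. Thus $Q(h+h')\le N+o(1)$, and

$$\sqrt N\,\psi(\xi)\ge(\psi_0-o(1))\sqrt n.\tag{11}$$

*Step 2: large components.* Let $h^*=\sqrt N\,p(\xi)/\psi(\xi)$. Then $Q(h^*)=N$, so $h^*\in U_0$ by (9). Put $\kappa=2N/(\sigma\psi_0)$. By (11) and homogeneity, $h_l^*>\kappa/\sqrt n$ implies $p_l(\sigma\xi)>1$.

Let $U_1$ be the compact set of those $h\in U_0$ for which at most $\varepsilon n$ entries of $h_T$ exceed $\kappa/\sqrt n$. We must show that $h^*\notin U_1$. If $h^*\in U_1$, the whole segment $[0,h^*]$ lies in $U_1$. Since $\|G_{\bar S}h^*\|=O(1)$ and $-\xi^Th^*=\sqrt N\psi(\xi)$, inequality (11) would give $\Phi(U_1)=o(\sqrt n)$.

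Choose $\varepsilon$ so small that w.h.p. at least $2\varepsilon n$ entries of $\bar\zeta$ exceed $(\kappa+1)/\sqrt n$. Every $h\in U_1$ then has $\|h_T-\bar\zeta\|^2\ge\varepsilon$. So $y=\bar\zeta^Th_T$ satisfies $0\le y\le\min\{\|h_T\|,1-\varepsilon/2\}$. By (10) with $\lambda=\|h_S\|$,

$$\frac{\zeta^Th}{\sqrt n}\le\sqrt{N\rho\|h\|^2+\psi_0^2(1-\varepsilon/2)^2}+o(1).$$

Hence $\phi(U_1)\ge c\sqrt n$ w.h.p. By (5) such a bound also holds for $\Phi(U_1)$, and so $h^*\notin U_1$. □

**Theorem 5.** *Suppose that A1 and A2 hold and $2\le N<N_*/2$. Then w.h.p., for every balanced $q$, problem (1) has at least $cn$ strict local minimizers with positive value.*

*Proof.* Condition on $A_{\bar S}$. W.h.p. (9) holds and the event of Lemma 4 has conditional probability at least $1/2$. For $l\in T$ let

$$\Gamma_l=\{m:p_l(m)>1,\ \psi(m)\ge c\sqrt n\},\qquad\pi_l=P(\sigma\xi\in\Gamma_l).$$

Then $\sum_l\pi_l\ge\varepsilon n/2$.

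The row $m_{(l,1)}$ is distributed as $\sigma\xi$ shifted by a vector of norm at most $\|\bar M\|$. The Cauchy-Schwarz inequality, applied to the ratio of the two Gaussian densities, gives

$$P(m_{(l,1)}\in\Gamma_l)\ge\pi_l^2\exp(-\|\bar M\|^2/\sigma^2).$$

These events are conditionally independent, and their probabilities sum to at least $cn$. So w.h.p. the set $J=\{l\in T:m_{(l,1)}\in\Gamma_l\}$ has at least $cn$ elements.

For $l\in T$ put $Q_l(h)=Q(h)-h_l^2\ge Q(h)/2$. Let $p^l$ minimize $Q_l(h)+2m_{(l,1)}^Th$ over $\mathcal K$. The minimum value is $-\Psi_l$, where

$$\Psi_l=Q_l(p^l)=-m_{(l,1)}^Tp^l.$$

Now let $l\in J$. Since $Q_l\le Q$, we have $\Psi_l\ge\psi(m_{(l,1)})^2\ge cn$. Adding the two inequalities that express the optimality of $p^l$ and of $p(m_{(l,1)})$ gives $p^l_l\ge p_l(m_{(l,1)})>1$.

Each $p^l$ is independent of the rows in $\bar T$ other than $(l,1)$. So w.h.p.

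$$|m_a^Tp^l|\le C\sqrt{\log n}\,\|p^l\|\qquad\text{for all }l\in T,\ a\in\bar T\setminus\{(l,1)\}.\tag{12}$$

None of these events involves $q$. Let $q$ be any balanced right-hand side, and let $\beta$ be the smallest entry of $\hat x_S$ and $s_{\bar T}$. For $l\in J$ define

$$t_l=\frac{s_{(l,1)}}{1+\Psi_l},\qquad h^l=t_lp^l,\qquad x^l=\hat x+h^l.$$

Then $w_{(l,1)}(x^l)=s_{(l,1)}-t_l\Psi_l=t_l<x^l_l$.

By (9), both $\|h^l\|$ and $\|A_{\bar S}h^l\|$ are at most $Cs_{(l,1)}/\sqrt n\le C\beta n^{-1/6}$. Together with (12), this shows that from $\hat x$ to $x^l$ every component $x_i$, and every $w_a$ with $a\ne(l,1)$, changes by $o(\beta)$. Consequently $x^l_S>0$, and all rows except $(l,1)$ remain strictly on the branch they have at $\hat x$.

For $h$ near $h^l$, feasibility therefore means $h\in\mathcal K$, and

$$F(\hat x+h)=Q_l(h)+(s_{(l,1)}+m_{(l,1)}^Th)^2.$$

This quadratic is strictly convex. Its gradient at $h^l$ is $t_l(\nabla Q_l(p^l)+2m_{(l,1)})$, so the optimality conditions on $\mathcal K$ carry over from $p^l$ to $h^l$. Thus $x^l$ is a strict local minimizer with $F(x^l)\ge t_l^2>0$. Different indices $l$ give different sets of active branches, and hence different points. □

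Theorems 1, 4 and 5 prove the table in the introduction. The minimizers of Theorem 5 lie within $O(\|s\|_\infty/\sqrt n)$ of $\hat x$, so they obstruct exact solution rather than rough approximation. We have not settled the cases where $N$ equals a threshold, or whether spurious points occur for some right-hand side when $N=2$ and $\rho\ge1/3$.
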